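# The Price of Strategy-proof Invitations

Claude

*Autonomous unpublished manuscript*

## Abstract

An organizer must choose one of $m$ times for an event and a set of guests among $n$ agents, who have private ordinal preferences over the time and the number of guests. We study the attendance achievable by randomized mechanisms without payments that are exactly strategy-proof and always individually rational.

For arbitrary preferences we prove a threshold law. If some pair of a time and a size $k$ is acceptable to at least $k+C\sqrt{n\log(mn)}$ agents, for a large constant $C$, a polynomial-time mechanism gathers at least $k$ guests with probability $1-O(\sqrt{\log(mn)/n})$. If $C$ and $(\log m)/n$ are sufficiently small, no mechanism does much better in the worst case than guessing the time and size blindly. Our mechanisms are not envy-free, and linear envy is unavoidable in general.

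When agents care only about the time, the optimal loss in attendance is $\Theta(\min\{n,\sqrt{n\log m}\})$. For $n\ge\ln m$, the optimal approximation ratio of universally strategy-proof mechanisms is then $\Theta(\log m/\log\log m)$, and every strategy-proof mechanism has ratio $\Omega(\sqrt{\log m/\log\log m})$.

## 1 Introduction

Picture the host of a benefit dinner who polls potential guests about dates and party sizes. She would like a large turnout. A guest who can come on Friday but prefers Saturday has a reason to conceal this, and so does a guest who tolerates a crowd but prefers a small table. The host cannot charge for answers. She can, however, leave a willing guest off the list. How many guests must she give up to make honesty a dominant strategy?

Lee and Shoham [12] introduced this setting. They call an invitation *stable* if every invitee wants to attend (individual rationality) and nobody else wants to join (envy-freeness). They proved that no strategy-proof mechanism finds a stable invitation whenever one exists, and asked whether strategy-proof mechanisms can approximate the maximum stable invitation. We study this question for anonymous preferences, keeping strategy-proofness and individual rationality exact. Under these requirements a constant fraction of the agents must sometimes be envious, so our objective is attendance.

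We first allow arbitrary preferences over times and sizes. The answer then depends on the *surplus* of an outcome: the number of agents who accept it, minus its size. With a surplus of a large constant times $\sqrt{n\log(mn)}$, the organizer can match the size of that outcome, except with probability $O(\sqrt{\log(mn)/n})$. With a small constant in its place, and $m$ not too large, every mechanism can be forced to cancel the event almost always, even though a stable invitation of size at least $n/3$ exists. In particular, in the original single-time problem no mechanism has approximation ratio $n^{1-\Omega(1)}$, and a surplus of order $\sqrt{n\log n}$ is necessary and sufficient to remove the obstacle.

We then consider agents who care only about the time, as in a scheduling poll. Here no surplus is needed, and we determine the optimal additive loss up to a constant factor. The loss is $o(n)$ exactly when $\log m=o(n)$. We also show that no constant approximation ratio is possible. With enough times to choose from, a strategy-proof organizer can guarantee essentially one guest, even when some time suits everybody. For lotteries over deterministic strategy-proof mechanisms we find the exact order of the optimal ratio. For general randomized mechanisms a quadratic gap remains.

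Section 2 reviews earlier work. Section 3 treats arbitrary anonymous preferences, and Section 4 treats preferences over times. Section 5 summarizes the results and lists open problems.

## 2 Related Work

The closest work is that of Lee and Shoham [12]. Besides their impossibility theorem, they give an optimal strategy-proof mechanism for a single time and agents who prefer larger events. They also report that the impossibility returns for such agents with two times. Their anonymous model is the one-activity case of group activity selection, due to Darmann et al. [5]. Darmann [4] studies the manipulability of exact solution concepts in that model, and Jackson and Nicolò [11] and Long [13] study strategy-proof and efficient rules under preferences over group size. Flammini and Varricchio [6] consider approximation for additively separable utilities. None of these works, to our knowledge, gives attendance guarantees for arbitrary anonymous preferences.

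Without exclusion, Gibbard's theorem [7] confines strategy-proof randomized voting over strict rankings to mixtures of rules that consult one voter or use two alternatives. The closest positive result that escapes this is by Nissim, Smorodinsky and Tennenholtz [16], who bind agents to act according to their reports. With $q$ alternatives, their general bound on the total loss is $O(\sqrt{qn\log n/\gamma})$, where $\gamma$ is a cardinal gap separating the types. Our dependence on the number of alternatives is logarithmic, we need no gap, and we prove matching lower bounds. In Section 3 we also meet a constraint absent from their model: the number of guests must equal the size to which the guests agreed.

Several ingredients come from elsewhere. We use the exponential mechanism of McSherry and Talwar [15], with a minimum of two scores as in Beimel, Nissim and Stemmer [2]. Offers that do not depend on an agent's own report are standard in auctions [8], and Cole, Gkatzelis and Goel [3] withhold resources in place of payments. The proof of Theorem 1 adapts packing and fingerprinting arguments from differential privacy [9, 17], although our mechanisms need not be private. Lemma 3 is in the spirit of the rectangle bound for set disjointness of Babai, Frankl and Simon [1].

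## 3 Invitations with Anonymous Preferences

### 3.1 Definitions and Notation

**Definition 1.** An instance has agents $N=\{1,\dots,n\}$, a set $T$ of $m$ times, and a profile $P=(P_1,\dots,P_n)$. An *outcome* is a pair $x=(t,k)\in X=T\times\{1,\dots,n\}$, and $k_x=k$ is its size. Each $P_i$ is a total preorder $\succeq_i$ on $X\cup\{0\}$, where $0$ means not attending and is tied with no outcome. Agent $i$ *accepts* $x$ if $x\succ_i0$. The set of agents who accept $x$ is $N_x$, and the *surplus* of $x$ is $\sigma(x)=|N_x|-k_x$.

**Definition 2.** An *invitation* is a pair $(t,S)$ with $t\in T$ and $S\subseteq N$. Members of $S$ receive $(t,|S|)$ and the others receive $0$. It is *individually rational* if all members of $S$ accept $(t,|S|)$. An agent outside $S$ is *envious* if she accepts $(t,|S|+1)$. An individually rational invitation without envious agents is *stable*.

Let $\mathrm{OPT}_d$ be the largest size of an outcome with surplus at least $d$, or $0$ if there is none. Thus $\mathrm{OPT}_0$ is the maximum size of an individually rational invitation, and no stable invitation is larger.

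**Definition 3.** A *mechanism* maps each reported profile to a lottery over invitations that are individually rational for the reports. It is *strategy-proof* if, whatever the others report, truthful reporting maximizes each agent's expected utility for every utility function consistent with her preference. It is *universally strategy-proof* if it is a fixed lottery over deterministic strategy-proof mechanisms.

Individual rationality is part of the definition of a mechanism throughout. We write $z_i(x;P)$ for the probability that agent $i$ receives $x$, and $z_i(U;P)$ for its sum over $x\in U$. We write $\pi(x;P)$ for the probability that the event is held with outcome $x$. We omit $P$ when it is clear.

An *upper set* of $P_i$ is the empty set or a set $\{x:x\succeq_i y\}$, where $i$ accepts $y$. Its indicator is a limit of utility functions consistent with $P_i$. Hence, in a strategy-proof mechanism, truthful reporting maximizes $z_i(U)$ for every upper set $U$. In particular, $z_i(U)$ is the same under any two reports that both have $U$ as an upper set.

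**Lemma 1.** *Fix a strategy-proof mechanism, and let $P$ and $P'$ differ only for agent $i$. Let $U$ and $B$ be disjoint. If $U$ is an upper set of $P_i$ and $U\cup B$ is an upper set of $P_i'$, then $z_i(B;P')\ge z_i(B;P)$.*

*Proof.* We have $z_i(U\cup B;P')\ge z_i(U\cup B;P)$ and $z_i(U;P')\le z_i(U;P)$. Subtract. ∎

We also use Hoeffding's inequality [10]. A sum of $r$ values in $[0,1]$, drawn independently or without replacement, exceeds its mean by $s$ or more with probability at most $e^{-2s^2/r}$. The same holds for the lower tail.

### 3.2 Example

**Example 1 (Zero surplus gives every agent a veto).** Let $m\le n$, and let every agent accept exactly the outcomes $(t,n)$ with $t\in T$. Suppose each time is the unique favorite of some agent. Consider a strategy-proof mechanism that holds the event with probability at least $\alpha$ whenever this is possible. An agent who reports only her favorite outcome obtains it with probability at least $\alpha$, so she must do as well when truthful. Therefore $\alpha\le1/m$.

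### 3.3 Impossibility Results

We first explain why we do not require approximate envy-freeness.

**Lemma 2.** *Let $m=1$ and let $n$ be even. For every strategy-proof mechanism there is an instance that has a stable invitation, but on which the expected number of envious agents is at least $n/8-o(1)$.*

*Proof.* Let $k=n/2$. All agents prefer smaller sizes and accept the sizes in $U=\{1,\dots,k\}$. Independently with probability $1/4$, an agent is *tolerant* and also accepts $k+1$. No other size is accepted.

The value $z_i(U)$ does not depend on whether $i$ is tolerant, and $\sum_i z_i(U)\le k$. So the expected number of tolerant agents who receive no outcome in $U$ is at least $(n-k)/4=n/8$.

Except with probability $e^{-n/8}$, at most $k$ agents are tolerant. In that case any $k$-set containing them is stable. Also, no individually rational invitation is larger than $k$, so all the agents just counted are envious. The exceptional profiles contribute at most $ne^{-n/8}$ to the expectation. ∎

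An organizer can always guess an outcome $x$ uniformly at random and invite its first $k_x$ acceptors, if there are that many. This is strategy-proof and finds any given feasible outcome with probability $1/(mn)$. The next theorem shows that little more is possible, even with a substantial surplus.

**Theorem 1.** *For every $\eta\in(0,1)$ there are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $1\le m\le e^{cn}$. For every strategy-proof mechanism there is an instance such that:*

1. *some stable invitation has size at least $n/3$, and its outcome has surplus at least $c\sqrt{n\ln(mn)}$;*
2. *the mechanism returns a nonempty invitation with probability at most $(mn)^{-1+\eta}$.*

*Proof.* Let $r=2\lfloor n/8\rfloor$. Let $Y$ be the set of outcomes whose size is even and lies in $[2r,3r]$. Then $q=|Y|$ satisfies $mn/8\le q\le mn$. Put
$$W=\sqrt{r\ln q},\qquad d=\lceil \eta W/100\rceil,\qquad \delta=12W/r.$$
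For small $c$ and large $n_0$ we have $\ln q\le r/1000$ and $\sqrt r\le d\le\eta W/90$. It follows that $\delta\le1/2$ and $2d\le r/2$.

*The instances.* Fix a set $C$ of $2r$ agents. Choose $r$-subsets $H_x\subseteq C$, for $x\in Y$, with $|H_x\setminus H_y|\ge r/4$ whenever $x\ne y$. Such sets exist, since independent uniform choices fail with probability at most $q^2e^{-r/8}<1$.

Each $i\in C$ has two possible types. If *narrow*, she accepts exactly the outcomes $x\in Y$ with $i\in H_x$, in a fixed strict order. If *broad*, she ranks this same list first and accepts the rest of $Y$ below it.

The at least $2r$ agents outside $C$ have fixed preferences. They accept only outcomes in $Y$, and exactly $k_x+2d-3r/2$ of them accept $x\in Y$. This number lies in $[0,2r]$. If $b_x$ is the number of broad agents in $C\setminus H_x$, then
$$\sigma(x)=2d+b_x-r/2. \tag{1}$$

Let $\mu_{x,\lambda}$ make the agents of $H_x$ narrow with probability $\lambda$ and those of $C\setminus H_x$ narrow with probability $1/2$, all independently. Let $E_x$ be the event $d\le\sigma(x)\le3d$. It depends only on the types in $C\setminus H_x$. By Chebyshev's inequality its probability is at least $1-r/(4d^2)\ge3/4$. Define
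$$F_x(\lambda)=\mathbb E_{\mu_{x,\lambda}}\big[\mathbf 1_{E_x}\,\pi(x)\big].$$
The distribution $\mu_{x,1/2}$ is the same for all $x$, and $\sum_x\pi(x)\le1$. So we can fix $x\in Y$ with $F_x(1/2)\le1/q$.

*The probability of $x$ grows slowly.* Whenever $x$ is chosen, exactly $\sigma(x)$ of its acceptors are left out. Thus at every profile
$$\sum_{i\in N_x}\big(\pi(x)-z_i(x)\big)=\sigma(x)\pi(x), \tag{2}$$
and every summand is nonnegative.

Fix $i\in H_x$ and the types of the others. Every prefix of her narrow list is an upper set of both her types, so $z_i(x)$ is the same for both. Since $\pi(x)\ge z_i(x)$ when she is broad,
$$\pi(x;\text{narrow})-\pi(x;\text{broad})\le\pi(x;\text{narrow})-z_i(x;\text{narrow}).$$
The derivative $F_x'(\lambda)$ is the sum over $i\in H_x$ of the expectation of $\mathbf 1_{E_x}$ times the left side. For $\lambda\ge1/2$, equation (2) therefore gives
$$F_x'(\lambda)\le\frac1\lambda\,\mathbb E_{\mu_{x,\lambda}}\Big[\mathbf 1_{E_x}\sum_{i\in H_x\text{ narrow}}\big(\pi(x)-z_i(x)\big)\Big]\le 6d\,F_x(\lambda).$$
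Since $6d\delta\le0.8\,\eta\ln q$, we obtain $F_x(1/2+\delta)\le q^{-1+0.8\eta}$.

*All other outcomes disappear.* Under $\mu_{x,1/2+\delta}$, equation (1) shows that each $y\in Y\setminus\{x\}$ has
$$\mathbb E\,\sigma(y)=2d-\delta\,|H_x\setminus H_y|\le2d-3W\le-W.$$
Hence $\Pr[\sigma(y)\ge0]\le e^{-2W^2/r}=q^{-2}$. With probability at least $3/4-1/q\ge1/2$, the event $E_x$ holds and $x$ is the only outcome with nonnegative surplus. At some such profile,
$$\pi(x)\le2q^{-1+0.8\eta}\le(mn)^{-1+\eta}$$
for large $n$. This proves the second claim.

Nobody accepts an odd size, so any $k_x$ acceptors of $x$ form a stable invitation. Finally, $k_x\ge2r\ge n/3$, and $\sigma(x)\ge d\ge c\sqrt{n\ln(mn)}$ for small $c$. ∎

Equation (2) explains the role of the surplus. An agent who can make a favored outcome more likely by hiding her other options must be deterred by a risk of exclusion. The surplus is the total amount of such risk that the organizer can distribute.

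### 3.4 Easiness Result (Strategy-proof Mechanism)

A surplus larger by a constant factor removes the obstacle. Let
$$\Delta=\Big\lceil\sqrt{n\ln(mn^2)}\Big\rceil,\qquad\beta=1-\Delta/n,\qquad \sigma^+(x)=\max\{\sigma(y):k_y>k_x\},$$
where the maximum of the empty set is $-\infty$. We assume $n\ge2$.

**Algorithm 1: Strategy-proof mechanism for anonymous preferences**

1. If $n\le6\Delta$, return an empty invitation.
2. Give each outcome the score $s(x)=\min\{\sigma(x)-5\Delta,\;5\Delta-\sigma^+(x)\}$. Let $p$ be the distribution on $X$ with $p(x)$ proportional to $\beta^{-s(x)}$.
3. For each $i$, let $p_i$ be the distribution that step 2 would produce if $i$ accepted nothing.
4. For each $x$ with $\sigma(x)\ge4\Delta$, set
$$z_i(x)=\beta^2\,\frac{k_x}{|N_x|}\,p_i(x)\quad(i\in N_x),\qquad \pi(x)=\frac1{k_x}\sum_{i\in N_x}z_i(x).$$
All other values of $z_i$ and $\pi$ are zero.
5. Choose $x$ with probability $\pi(x)$. At its time, invite exactly $k_x$ members of $N_x$, including $i$ with probability $z_i(x)/\pi(x)$. With the remaining probability, invite nobody.

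Step 2 favors outcomes that have a good surplus while no larger outcome does. Steps 3 and 4 make each agent an offer computed from the others' reports. Step 5 combines these offers into one event of exactly the promised size.

**Theorem 2.** *Algorithm 1 is a strategy-proof mechanism, and its probabilities are computable in time polynomial in $n$ and $m$. If $\mathrm{OPT}_{6\Delta}>0$, then with probability at least $1-5\Delta/n$ both of the following hold.*

1. *The invitation has size at least $\mathrm{OPT}_{6\Delta}$.*
2. *At most $6\Delta$ agents are envious, provided that everyone who accepts an outcome $(t,k)$ with $k<n$ also accepts $(t,k+1)$.*

*Proof.* If $n\le6\Delta$, then $\mathrm{OPT}_{6\Delta}=0$ and there is nothing to prove. Assume $n>6\Delta$.

*Feasibility.* One report changes every surplus, and hence every score, by at most one. Therefore $\beta^2p(x)\le p_i(x)\le\beta^{-2}p(x)$. When $\sigma(x)\ge4\Delta$, this gives
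$$\beta^4p(x)\le\pi(x)\le p(x). \tag{3}$$
In particular, $\sum_x\pi(x)\le1$. For these outcomes we also have $k_x/|N_x|\le1-4\Delta/n\le\beta^4$, so $z_i(x)\le\beta^4p(x)\le\pi(x)$.

The inclusion probabilities in step 5 thus lie in $[0,1]$ and sum to $k_x$. Systematic sampling [14] realizes them. Lay half-open intervals of these lengths end to end on $[0,k_x)$, draw $u$ uniformly from $[0,1)$, and invite the agents whose intervals contain $u,u+1,\dots,u+k_x-1$. The invitation is individually rational. All probabilities are rationals of polynomial length, computed by polynomially many arithmetic operations.

*Strategy-proofness.* Fix the reports of the agents other than $i$. If $i$ reports that she accepts $x$, then $|N_x|$, $\sigma(x)$ and $p_i(x)$ are determined, regardless of the rest of her report. So $z_i(x)$ equals a fixed number $y_i(x)\ge0$. If she rejects $x$, then $z_i(x)=0$.

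Normalize her utility by $u_i(0)=0$. Reporting the acceptable set $A$ yields $\sum_{x\in A}y_i(x)u_i(x)$, which her true acceptable set maximizes.

*Attendance and envy.* Since $\mathrm{OPT}_{6\Delta}>0$, some outcome has surplus at least $5\Delta$. A largest such outcome has nonnegative score. Hence the outcomes with $s(x)\le-\Delta$ have total $p$-probability at most
$$mn\,\beta^\Delta\le mn\,e^{-\Delta^2/n}\le1/n.$$
Every other outcome satisfies $\sigma(x)>4\Delta$ and $\sigma^+(x)<6\Delta$. By (3), one of them is chosen with probability at least $\beta^4(1-1/n)\ge1-5\Delta/n$.

For such an $x=(t,k)$, the bound $\sigma^+(x)<6\Delta$ implies $k\ge\mathrm{OPT}_{6\Delta}$. Under the additional assumption, all $k<n$ guests accept $(t,k+1)$. The number of envious agents is then $\sigma(t,k+1)+1\le6\Delta$. ∎

The second conclusion covers increasing preferences with several times. For decreasing preferences, an agent who accepts $(t,k)$ accepts all smaller sizes at $t$, so $\mathrm{OPT}_d\ge\mathrm{OPT}_0-d$. The expected attendance is then at least $\mathrm{OPT}_0-11\Delta$, with no assumption on the surplus. Lee and Shoham's impossibility results apply to both of these domains.

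## 4 Invitations with Preferences over Times

### 4.1 Definitions and Notation

We now assume that agents are indifferent to the size and report total preorders on $T\cup\{0\}$. Outcomes are identified with times. Definition 3 and Lemma 1 carry over unchanged.

The stable invitations are the pairs $(t,N_t)$, and the largest has size $\mathrm{OPT}=\max_t|N_t|$. An individually rational invitation $(t,S)$ leaves at most $\mathrm{OPT}-|S|$ agents envious, so attendance also controls envy.

**Definition 4.** For given $n,m\ge2$, the *loss* of a mechanism is the maximum of $\mathrm{OPT}-\mathbb E|S|$ over all profiles. Its *ratio* is the maximum of $\mathrm{OPT}/\mathbb E|S|$ over profiles with $\mathrm{OPT}>0$.

### 4.2 Impossibility Results

**Theorem 3.** *Every strategy-proof mechanism has loss $\Omega(\min\{n,\sqrt{n\log m}\})$.*

*Proof.* Let $\ell=\min\{\lfloor\log_2m\rfloor,\lfloor n/2\rfloor\}$ and $b=\lfloor n/(2\ell)\rfloor\ge n/(4\ell)$. Form $\ell$ pairs of disjoint blocks of $b$ agents. Associate a time $t$ with each of the $2^\ell$ ways to choose one block from every pair, and let $H_t$ be the union of the chosen blocks. The remaining agents accept nothing, and nobody accepts the remaining times.

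Each agent $i$ in a block is narrow or broad, independently and with equal probability. If narrow, she accepts only $U_i=\{t:i\in H_t\}$. If broad, she accepts all $2^\ell$ times and ranks $U_i$ above the rest.

The value $z_i(U_i)$ does not depend on her type, so she is invited with probability at most $\frac12\mathbb E z_i(U_i)+\frac12$. Every time lies in at most $\ell b$ of the sets $U_i$, so $\sum_iz_i(U_i)\le\ell b$. Hence $\mathbb E|S|\le3\ell b/2$.

Let $B_j$ and $B_j'$ count the broad agents in the two blocks of pair $j$. Then $\mathrm{OPT}=\ell b+\sum_j\max\{B_j,B'_j\}$. A sum of $s$ independent uniform signs has expected absolute value at least $\sqrt{s/2}$ [18], so $\mathbb E|B_j-B_j'|\ge\sqrt b/2$. Thus $\mathbb E\,\mathrm{OPT}\ge3\ell b/2+\ell\sqrt b/4$, and the loss is at least $\ell\sqrt b/4\ge\sqrt{n\ell}/8$. ∎

We turn to the ratio. A *$p$-random* agent draws independent uniform scores $r(t)\in[0,1]$, prefers lower scores, and accepts the times with $r(t)\le p$. When $m$ is large, two such agents have many acceptable times in common. Nevertheless, a deterministic strategy-proof mechanism rarely brings them together.

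**Lemma 3.** *Fix a deterministic strategy-proof mechanism and the reports of all agents other than $1$ and $2$. If these two are independent $p$-random agents, where $0<p<1$, then both are invited with probability at most $7p^{1/6}$, for every $m$.*

*Proof.* Let $r_1,r_2$ be their scores. We ignore ties, which have probability zero. Let $M_i$ be the set of times at which agent $i$ can get invited by some report, given the other reports. By strategy-proofness and individual rationality, $i$ is invited exactly when she accepts a time in $M_i$, and the chosen time is then her favorite in $M_i$. Define
$$B=\{t\in M_1:r_2(t)\le p\},\qquad B'=\{t\in M_2:r_1(t)\le p\},$$
and let $b=|B|$ and $b'=|B'|$. Note that $B$ depends only on $r_2$, and $B'$ only on $r_1$.

Both agents are invited exactly when $B\cap B'\neq\emptyset$. The chosen time then lies in $B\cap B'$, minimizes $r_1$ on $B$, and minimizes $r_2$ on $B'$. In particular,
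$$t\in B\cap B'\ \Longrightarrow\ \text{the minimizer } u \text{ of } r_1 \text{ on } B \text{ has } r_2(u)\le r_2(t). \tag{4}$$

Put $\eta=p^{1/6}$. Call a joint invitation at time $t$ *typical* if:

- (a) $\eta\le b\,r_1(t)\le1/\eta$;
- (b) $b'r_2(t)\le1/\eta$;
- (c) at least $\eta b$ elements $u\in B$ have $r_2(u)>r_2(t)$.

Given $r_2$, the minimum of $r_1$ on $B$ is a minimum of $b$ independent uniform variables. So a joint invitation violating (a) has probability at most $\eta+e^{-1/\eta}\le2\eta$. Similarly, one violating (b) has probability at most $\eta$. Given $r_2$, at most $\eta b+1$ elements of $B$ violate (c), and each is the time of a joint invitation with probability at most $\min\{1/b,p\}$. Altogether, atypical joint invitations have probability at most $4\eta+p$.

Now fix $t$ and $\rho,\rho'\in(0,p]$, and condition on $r_1(t)=\rho$ and $r_2(t)=\rho'$. Let $F$ be the event that $t\in B'$ and (b) holds. Let $G$ be the event that $t\in B$ and (a) and (c) hold. Then $F$ depends only on $r_1$ and $G$ only on $r_2$. Denote their conditional probabilities by $f$ and $g$.

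Typical joint invitations have probability at most $\sum_t\iint fg\,d\rho\,d\rho'$. Moreover,
$$\sum_t\iint f\,d\rho\,d\rho'\le\mathbb E\sum_{t\in B'}\frac1{\eta b'}\le\frac1\eta, \tag{5}$$
and the same bound holds for $g$.

We claim that $fg\le3p/\eta^2$. Reveal the scores $r_1(u)$, $u\ne t$, in a fixed order. Let $D_u$ be the resulting martingale differences of $\mathbf 1_F$, and put $v_u=\mathbb ED_u^2$. These numbers do not depend on the remaining scores of agent $2$, and $\sum_uv_u\le f$.

Fix $r_2\in G$. Let $J$ be the event that the minimizer $u$ of $r_1$ on $B$ has $r_2(u)>\rho'$. By (c) we have $b\ge2$, and by (a) and (c),
$$\Pr[J]\ge\eta\big(1-(1-\rho)^{b-1}\big)\ge\eta(1-e^{-\eta/2})\ge\eta^2/3.$$
By (4), the events $F$ and $J$ are disjoint. The martingale differences of $\mathbf 1_J$ vanish outside $B$. Orthogonality and the Cauchy–Schwarz inequality give
$$f\Pr[J]=|\mathrm{Cov}(\mathbf 1_F,\mathbf 1_J)|\le\Big(\sum_{u\in B\setminus\{t\}}v_u\Big)^{1/2}\Pr[J]^{1/2}.$$
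Agent $2$ accepts all of $B$, so every $r_2\in G$ satisfies
$$\sum_{u\ne t:\ r_2(u)\le p}v_u\ \ge\ f^2\eta^2/3.$$
The left side has expectation at most $pf$ over $r_2$. Markov's inequality proves the claim.

The claim implies $fg\le\frac{\sqrt{3p}}{\eta}\cdot\frac{f+g}2$. By (5), typical joint invitations have probability at most $\sqrt{3p}/\eta^2=\sqrt3\,\eta$. The total is at most $(4+\sqrt3)\eta+p\le7\eta$. ∎

**Theorem 4.** *If $m\ge n^{14n}$, then every universally strategy-proof mechanism has an instance with $\mathrm{OPT}=n$ and $\mathbb E|S|\le1+o(1)$, as $n\to\infty$.*

*Proof.* Let the agents be independent and $p$-random with $p=n^{-13}$. Since $|S|\le1+\binom{|S|}2$, Lemma 3 gives $\mathbb E|S|\le1+4n^{-1/6}$ for every deterministic strategy-proof mechanism. The bound extends to lotteries over such mechanisms. Also, $\Pr[\mathrm{OPT}<n]=(1-p^n)^m\le\exp(-n^n)$. Conditioning on $\mathrm{OPT}=n$ completes the proof. ∎

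Lemma 3 uses determinism. To cover all strategy-proof mechanisms, we use a different construction with more times.

**Theorem 5.** *For every $\delta\in(0,1]$ there is a constant $C$ such that, if $m\ge\exp(Cn^2\ln n)$, every strategy-proof mechanism has an instance with $\mathrm{OPT}=n$ and*
$$\mathbb E|S|\le e^\delta+n2^ne^{-2n}.$$

*Proof.* Renaming the times by a uniformly random permutation preserves strategy-proofness and worst-case guarantees. We may therefore assume that the mechanism treats times symmetrically.

*The instances.* Let $L=\lceil2n/\delta\rceil$, $H=2Ln$ and $K=2H$. Choose $C$ so that $m\ge2K^H(H+1)^n$.

A *pattern* is a vector $a\in\{0,\dots,H\}^N$ whose nonzero entries are distinct. Its *class* is the set $\{i:a_i>0\}$. Assigning a pattern to each time defines a profile: agent $i$ accepts the times with $a_i>0$ and prefers larger entries. For every nonempty $R\subseteq N$, define the *level*
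$$h_R=n+2L(n-|R|)+\xi_R\le H,$$
where the $\xi_R\in\{0,\dots,L\}$ are independent and $\Pr[\xi_R=j]$ is proportional to $e^{-\delta j}$.

Each pattern of class $R$ with entries at most $h_R$ receives an independent multiplicity, uniform on the integers in $[K^{h_R},2K^{h_R})$. We assign it to that many times. The remaining times receive the zero pattern. There are enough times by the choice of $C$. Class $N$ always occurs, so $\mathrm{OPT}=n$.

A time of class $R$ is *marked* for $i\in R$ if $a_i=h_R$. Let $V_{i,R}$ be the probability that $i$ is invited at a time of class $R$. Let $V^*_{i,R}$ count only those times that are marked for her. By symmetry, these quantities depend only on the levels and multiplicities. Each time is marked for at most one agent, so at every profile
$$\sum_R\sum_{i\in R}V_{i,R}=\mathbb E|S|,\qquad\sum_R\sum_{i\in R}V^*_{i,R}\le1. \tag{6}$$
We will prove that for $i\in R$ and $0\le j<L$,
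$$\mathbb E[V^*_{i,R}\mid\xi_R=j+1]\ \ge\ \mathbb E[V_{i,R}\mid\xi_R=j]-e^{-2n}. \tag{7}$$

*One agent can raise the level.* Draw a profile $P$ conditioned on $\xi_R=j$, and write $h=h_R$. Independently draw fresh multiplicities for class $R$ at level $h+1$.

Let $f$ be a pattern of class $R\setminus\{i\}$ with entries at most $h+1$. Its *extensions* are the patterns of class $R$ that agree with it outside $i$. If $f$ has an entry $h+1$, none of its extensions occurs in $P$. Otherwise they occur at most $2hK^h\le K^{h+1}$ times in total. This is at most the fresh multiplicity of the single extension with $a_i=h+1$. In both cases, the fresh total multiplicity of the extensions exceeds the old total by some $e(f)\in[0,2HK^{h+1}]$.

Construct $P'$ by changing only the entries of agent $i$. First give the entry $h+1$ to every time of class $R$. Then, for each $f$, give positive entries to $e(f)$ times with pattern $f$, so that its extensions have exactly their fresh multiplicities.

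Enough such times exist. If $|R|\ge2$, then $h_{R\setminus\{i\}}\ge h+1+L$, so $f$ occurs at least $K^{h+1+L}$ times. If $R=\{i\}$, then $f$ is the zero pattern and the bound on $m$ suffices.

*The new profile has almost the right distribution.* Assign level $h+1$ to $R$ in $P'$. Its levels and multiplicities have the distribution conditioned on $\xi_R=j+1$, with one exception when $|R|\ge2$: the multiplicity of each $f$ has been reduced by $e(f)$.

Given the levels, these shifts are independent of the multiplicities being shifted. Each of the latter is uniform on an interval of at least $K^{h+1+L}$ integers. The error in total variation is therefore at most
$$\sum_f\frac{e(f)}{K^{h+1+L}}\le\frac{2H^n}{K^L}\le K^{n-L}\le e^{-2n},$$
since $L\ge2n$ and $K\ge8$.

*The agent keeps her probability.* Let $U$ be the set of times with $a_i\ge h+1$ in $P$. Let $B$ be the set of times of class $R$ marked for $i$ in $P'$. These sets are disjoint, $U$ is an upper set of $P_i$, and $U\cup B$ is an upper set of $P_i'$. Moreover, $B$ contains every time that had class $R$ in $P$. By Lemma 1,
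$$V^*_{i,R}(P')=z_i(B;P')\ge z_i(B;P)\ge V_{i,R}(P).$$
Taking expectations proves (7).

Finally, $\Pr[\xi_R=j]=e^\delta\Pr[\xi_R=j+1]$ for $j<L$, and $\Pr[\xi_R=L]\le e^{-2n}$. So (7) gives $\mathbb EV_{i,R}\le e^\delta\,\mathbb EV^*_{i,R}+2e^{-2n}$. Summing over the $n2^{n-1}$ pairs $(i,R)$ and using (6) proves the stated bound on average, and hence at some profile. ∎

In this construction, the other agents' reports reveal almost nothing about the level of a class containing $i$. Each agent can therefore insist on the times marked for her, and no two agents have such a time in common.

### 4.3 Easiness Result (Strategy-proof Mechanism)

The next mechanism matches Theorems 3 and 4. It has a parameter $\varepsilon>0$.

**Algorithm 2: Universally strategy-proof mechanism for preferences over times**

1. Draw independent standard Gumbel variables $\gamma_t$, with distribution function $\exp(-e^{-\gamma})$.
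2. Define the *leader* of $A\subseteq N$ to be the time maximizing $\varepsilon|N_t\cap A|+\gamma_t$, with ties broken in a fixed order.
3. Hold the event at the leader of $N$. Invite $i$ exactly when she accepts the leader of $N\setminus\{i\}$.

**Theorem 6.** *Algorithm 2 is a universally strategy-proof mechanism, and*
$$\mathbb E|S|\ge e^{-\varepsilon}\Big(\mathrm{OPT}-\frac{\ln m}{\varepsilon}\Big).$$
*Consequently there is a universally strategy-proof mechanism with loss at most $2\sqrt{n\ln m}$, and there is one with ratio $O(\log m/\log\log m)$ as $m\to\infty$, uniformly in $n$.*

*Proof.* Fix the variables $\gamma_t$, and let $t_i$ be the leader of $N\setminus\{i\}$. If $i$ accepts $t_i$, adding her raises its value by $\varepsilon$ and raises no other value by more. So $t_i$ is also the leader of $N$. Agent $i$ thus decides only whether to attend at a time that she cannot influence. This proves individual rationality and universal strategy-proofness.

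By the standard property of Gumbel variables, the leader of $A$ is $t$ with probability proportional to $e^{\varepsilon|N_t\cap A|}$. Let $Z=\sum_te^{\varepsilon|N_t|}$ and $p(t)=e^{\varepsilon|N_t|}/Z$. If $i$ accepts $t$, then $\Pr[t_i=t]\ge e^{-\varepsilon}p(t)$. Therefore $\mathbb E|S|\ge e^{-\varepsilon}\sum_tp(t)|N_t|$. The entropy of $p$ is at most $\ln m$, so
$$\varepsilon\sum_tp(t)|N_t|=\ln Z+\sum_tp(t)\ln p(t)\ge\varepsilon\,\mathrm{OPT}-\ln m.$$
This proves the inequality. The loss is at most $\varepsilon n+(\ln m)/\varepsilon$, which equals $2\sqrt{n\ln m}$ for $\varepsilon=\sqrt{(\ln m)/n}$.

For the ratio, let $\varepsilon=\frac12\ln\ln m$ and toss a fair coin. On heads, run Algorithm 2. On tails, invite only the first agent who accepts some time, at a favorite time of hers. This is universally strategy-proof. If $\mathrm{OPT}\ge2(\ln m)/\varepsilon$, heads yields at least $\mathrm{OPT}/(2\sqrt{\ln m})$ guests in expectation. Otherwise $\mathrm{OPT}<4\ln m/\ln\ln m$, and tails yields one guest whenever $\mathrm{OPT}>0$. ∎

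Table 1 collects the bounds. For the lower bounds on the ratio, apply Theorem 4, or Theorem 5 with $\delta=1$, to the largest number of agents that $m$ permits, and let all further agents accept nothing.

| Mechanisms | Optimal loss | Optimal ratio, for $n\ge\ln m$ |
|---|---|---|
| Universally strategy-proof | $\Theta(\min\{n,\sqrt{n\log m}\})$ | $\Theta(\log m/\log\log m)$ |
| Strategy-proof | $\Theta(\min\{n,\sqrt{n\log m}\})$ | $\Omega(\sqrt{\log m/\log\log m})$ and $O(\log m/\log\log m)$ |

*Table 1: Attendance guarantees when agents care only about the time.*

## 5 Contributions and Future Work

We have quantified the cost of exact strategy-proofness and individual rationality in the anonymous invitation problem. With arbitrary preferences, a surplus of order $\sqrt{n\log(mn)}$ separates near-certain success from worst-case performance close to blind guessing, as long as $\log m=o(n)$. With preferences over times alone, we found the order of the optimal additive loss and of the optimal universally strategy-proof ratio. We also ruled out a constant ratio for all strategy-proof mechanisms.

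We have not determined the optimal ratio in the last entry of Table 1. Doing so would show whether general randomized mechanisms are asymptotically stronger here than lotteries over deterministic ones. The instances in Theorem 1 are not single-peaked in the size, and the threshold may be lower on that domain. Finally, our mechanisms rely on one report changing each surplus by at most one. This has no direct analogue when agents insist on particular companions, so positive results for the general model of Lee and Shoham will need a different approach.
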